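# Kernel Adjustment and the Degree of Adaptive Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator has degree $m$ if it is a sum of terms each involving at most $m$ observations. With nonrandom parameters, a kernel density estimator has degree one and the kernel adjusted estimator of Srihera and Stute has degree two. We determine how much adaptation each degree permits, for bounded densities on $\mathbb R^d$ and quadratic loss. For the integrated risk, rate adaptation over Sobolev balls with smoothness in $[\alpha,\beta]\subset(0,\infty)$ is possible if and only if the degree is at least of order $n^{(\beta-\alpha)/(2\beta+d)}$. This is strictly more than any two of these balls require. Up to logarithms, the same holds at a point over Hölder balls. Matching, at every bounded density and within a density dependent factor, the integrated risk of a nonnegative second order kernel with its best bandwidth takes degree of exact order $n^{2/(d+4)}$. For two Sobolev balls and degrees below their threshold we also obtain the exact asymptotic constant, which is the same for degrees one and two.

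*Key words:* Kernel density estimator, adaptation, $U$-statistic, Hájek projection, Chebyshev polynomials

## 1. Introduction and Main Results

Let $X_1,\dots,X_n$ be independent with a density $f$ on $\mathbb R^d$. The kernel estimator

$$f_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)$$

is accurate only when $h$ suits the unknown smoothness of $f$. Srihera and Stute (2011) proposed to let the data supply the kernel. For $d=1$ they replace $K$ by a shifted and rescaled estimate of $f$, and arrive at the $U$-statistic

$$\frac{\sigma}{n(n-1)h^2}\sum_{i\ne j}K\Big(\frac{\sigma x-\sigma X_i+\theta h-hX_j}{h^2}\Big).\tag{1.1}$$

Their motivation is that a kernel which reflects $f$ may lower the bias. In a second step they also choose $\theta$ and $\sigma$ from the data.

How much adaptation can the first step deliver? One could adjust the kernel again, or estimate it by a $U$-statistic of higher order. To cover all such constructions, say that an estimator has *degree* $m$ if it can be written as

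$$\hat f=\sum_{I\subset\{1,\dots,n\},\ |I|\le m}t_I\big((X_i)_{i\in I}\big)\tag{1.2}$$

with arbitrary measurable $t_I$, which may depend on $n$. Thus degree $m$ includes all lower degrees. An average of estimators computed from subsamples of size $m$ has degree $m$, whatever rule is applied to each subsample.

The two ends of this hierarchy are well understood. Degree one is the class of linear estimators, for which see Pinsker (1980) and Donoho et al. (1996). Degree $n$ is no restriction, and there adaptation is possible. Stone (1984) proved this for cross-validation, and Dalelane (2005), Rigollet (2006) and Efromovich (2008) gave exact oracle inequalities. At a point a logarithm is lost; see Lepski (1990) and Brown and Low (1996). Restrictions on the degree have been studied for a quadratic functional by Cai and Low (2005), and for planted Bayesian models by Schramm and Wein (2022). Those papers do not address the degree needed to adapt to smoothness. We determine it here.

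Fix $A,L>0$ and $0<\alpha<\beta<\infty$. Write $\|\cdot\|$ for the $L^2$ norm, $\varphi$ for the Fourier transform of $f$, and $|f|_s^2=(2\pi)^{-d}\int|t|^{2s}|\varphi(t)|^2dt$. We consider two settings.

(A1): The risk is $R(\hat f,f)=\mathbb E\|\hat f-f\|^2$, and $\mathcal F_s$ consists of the densities with $f\le A$ and $|f|_s\le L$.

(A2): The estimator is real valued, the risk is $R(\hat f,f)=\mathbb E(\hat f-f(x_0))^2$ for a fixed $x_0$, and $\mathcal F_s$ consists of the densities $f\le A$ whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

Put

$$R_s(\hat f)=\sup_{f\in\mathcal F_s}R(\hat f,f),\qquad \rho_s=n^{-s/(2s+d)}.$$

On each single class the minimax rate $\rho_s^2$ is attained with degree one. Any need for a higher degree is therefore due to adaptation alone.

The first result says that every estimator of degree $m$ behaves as if it had a bandwidth $h$. Raising the degree only caps the bias which this bandwidth causes.

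**Theorem 1.1.** *Assume (A1) or (A2), and let $n\ge3$, $1\le m\le n$. If $\hat f$ has degree $m$ and $R_\alpha(\hat f)\le n$, then there is an $h\in(0,1]$ such that, for all $s\in[\alpha,\beta]$,*

$$R_s(\hat f)\ge c\Big[\rho_s^2+\frac1{nh^d}+\min\Big\{\frac{h^{2s}}{\log^2n},\frac{h^{2\alpha}}{m^2}\Big\}\Big].\tag{1.3}$$

*If $mh^{s-\alpha}\le n^{-\varepsilon}$, the logarithm may be omitted, with $c$ then depending on $\varepsilon>0$.*

*Conversely, for every $h\in(0,1]$ there is an estimator of degree $m$ such that, for all $s\in[\alpha,\beta]$,*

$$R_s(\hat f)\le C\Big[\rho_s^2+\frac1{nh^d}+\min\Big\{h^{2s},\frac{h^{2\alpha}}{m^2}\Big\}\Big]\tag{1.4}$$

*under (A1). Under (A2) this holds with $C\log^3n$ in place of $C$. The constants depend only on $\alpha,\beta,A,L,d$.*

The condition $R_\alpha(\hat f)\le n$ is mild, since the estimator $0$ has bounded risk.

Call a sequence $\hat f_n$ *adaptive on* $\mathcal S$ if $\sup_n\sup_{s\in\mathcal S}R_s(\hat f_n)/\rho_s^2<\infty$. Degrees $m_n$ always satisfy $1\le m_n\le n$.

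**Theorem 1.2.** *Let $\mathcal S$ be $[\alpha,\beta]$, or a finite set with minimum $\alpha$ and maximum $\beta$. Put $\gamma=\sup(\mathcal S\setminus\{\beta\})$ and*

$$\kappa(\mathcal S)=\frac{\gamma}{2\gamma+d}-\frac{\alpha}{2\beta+d}.\tag{1.5}$$

*Under (A1), estimators of degrees $m_n$ which are adaptive on $\mathcal S$ exist if and only if*

$$\liminf_{n\to\infty}m_n/n^{\kappa(\mathcal S)}>0.$$

*Under (A2), the rates $\rho_s^2$ can be attained uniformly on $\mathcal S$ up to a power of $\log n$ if and only if $n^{\kappa(\mathcal S)}/m_n$ is bounded by a power of $\log n$.*

For the whole interval and for a pair $s<s'$ within it, (1.5) gives

$$\kappa([\alpha,\beta])=\frac{\beta-\alpha}{2\beta+d},\qquad \kappa(\{s,s'\})=\frac{2s}{2s+d}\cdot\frac{s'-s}{2s'+d}\le\frac{2\beta}{2\beta+d}\,\kappa([\alpha,\beta]).$$

So the interval is harder, by a power of $n$, than any of its pairs. In contrast, Lepski's logarithm is already forced by two classes.

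Below the threshold for two classes, the gain from the degree can be computed exactly.

**Theorem 1.3.** *Assume (A1), $v>0$ and $m_n=o(n^{\kappa(\{\alpha,\beta\})})$. Let $l_n$ be the largest odd integer not exceeding $m_n$, and put*

$$\Gamma_n=\frac{L^2}{l_n^2}\Big(\frac{c_\alpha}v\Big)^{2\alpha/d}n^{-2\alpha/(2\beta+d)},\qquad c_\alpha=(2\pi)^{-d}\int(1-|t|^\alpha)_+^2\,dt.$$

*If estimators of degrees $m_n$ satisfy*

$$\limsup_{n\to\infty}R(\hat f_n,f)/\rho_\beta^2\le v\quad\text{for each } f\in\mathcal F_\beta,\tag{1.6}$$

*then $\liminf R_\alpha(\hat f_n)/\Gamma_n\ge1$. For every $\varepsilon>0$, some such sequence has $\limsup R_\alpha(\hat f_n)/\Gamma_n\le1+\varepsilon$.*

In this trade-off, therefore, no estimator of degree two improves asymptotically on the best nonrandom kernel, not even in the constant. Degree three divides the risk by nine.

Finally we turn to the benchmark of Stone (1984), the best bandwidth for the density at hand.

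(B): $K$ is a symmetric, square integrable probability density with finite second moments.

Let $R_n^*(f)=\inf_{h>0}\mathbb E\|f_{n,h}-f\|^2$. Let $\mathcal D$ be the space of continuous densities vanishing at infinity. It is complete under the sum of the supremum and $L^1$ distances.

**Theorem 1.4.** *Assume (B), and let $R$ be the integrated risk.*

*(i) For $\varepsilon>0$, $n\ge3$ and $1\le m\le n$ there is an estimator of degree $m$ with*

$$R(\hat f,f)\le(1+\varepsilon)R_n^*(f)+C_{\varepsilon,K}\,A\Big(\frac1{m^2}+\frac{\log n}n\Big)\quad\text{for all densities } f\le A.\tag{1.7}$$

*If an estimator of degree $m$ satisfies $R(\hat f,f)\le C_0R_n^*(f)+\Delta^2$ for all these $f$, then $\Delta^2\ge c\,m^{-2}-n^{-4/(d+4)}$, where $c=c(A,C_0,K)>0$.*

*(ii) Estimators of degrees $m_n$ for which*

$$\limsup_{n\to\infty}R(\hat f_n,f)/R_n^*(f)\tag{1.8}$$

*is finite at every bounded density exist if and only if $\liminf m_n/n^{2/(d+4)}>0$. If this lower limit is infinite, (1.8) can be made at most $1$ at every bounded density. If it is zero, then for any such estimators (1.8) is infinite on all of $\mathcal D$ except a meagre set.*

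The lower bounds apply to (1.1) with nonrandom parameters. They do not apply once data-driven parameters are inserted, since this removes the restriction on the degree. The estimators behind the upper bounds may take negative values.

## 2. Optimal Choice Of The Kernel

We now describe the estimators. The plan is to approximate a shrinkage rule by a polynomial and to estimate that polynomial without bias. This device was used for nonsmooth functionals by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The rule approximated here is blockwise shrinkage, as in Rigollet (2006) and Efromovich (2008).

Let $Y_i=Y(X_i)$ be bounded variables with mean $\mu$ in a separable real Hilbert space $H$. For a continuous polynomial map $Q$ on $H$ of degree at most $n$, put

$$\hat Q=\sum_{k=0}^n\frac1{k!\,(n)_k}\sum_{i_1,\dots,i_k\text{ distinct}}D^kQ(a)[Y_{i_1}-a,\dots,Y_{i_k}-a],$$

where $(n)_k=n!/(n-k)!$. This is the unique symmetric function of $Y_1,\dots,Y_n$ which is affine in each argument and equals $Q$ on the diagonal. Hence it does not depend on $a\in H$. It has the degree of $Q$.

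For $a=\mu$ the formula is the orthogonal decomposition of Hoeffding (1948). Put $\xi_i=Y_i-\mu$. Then $\mathbb E\hat Q=Q(\mu)$ and, since $(n)_k\ge n^ke^{1-k}$,

$$\operatorname{Var}\hat Q:=\mathbb E\|\hat Q-Q(\mu)\|^2\le\sum_{k\ge1}\frac{e^{k-1}}{k!\,n^k}\,\mathbb E\big\|D^kQ(\mu)[\xi_1,\dots,\xi_k]\big\|^2.\tag{2.1}$$

A *band* is a bounded measurable set $B=-B$ of frequencies. Let $K_B$ have Fourier transform $1_B$, and take $Y_i=K_B(\cdot-X_i)\in L^2$. Then $\mu=K_B*f$ is the part of $f$ in the band. With $\sigma^2=\sigma_B^2=|B|/((2\pi)^dn)$ and $f\le A$ we have

$$\mathbb E\|Y_1\|^2\le n\sigma^2,\qquad \mathbb E\langle Y_1,u\rangle^2\le A\|u\|^2\quad(u\in H).\tag{2.2}$$

Let $r=r_B=\|\mu\|$. The ideal weight for the sample mean of the $Y_i$ is about $r^2/(r^2+\sigma^2)$. We replace it by a polynomial, using a classical device of Chebyshev approximation. Let $T_l$ be the Chebyshev polynomial of degree $l$. Choose a range $M>0$, a resolution $\tau\ge\sigma$ and an accuracy $\delta\in(0,1]$.

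If $\tau\ge M/\delta$, put $w=0$. Otherwise let $l$ be the smallest odd integer with $l\ge M/(\delta\tau)$, and put

$$w(y)=\frac{y^2+\tau^2P(y)}{y^2+\tau^2},\qquad P(y)=\frac{y\,T_l(y/M)}{i\tau\,T_l(i\tau/M)}.\tag{2.3}$$

The polynomial $P$ is real and even, and $P(\pm i\tau)=1$. So $w$ is an even polynomial of degree at most $l-1$, and $Q(z)=w(\|z\|)z$ is a polynomial map of degree at most $l\le3M/(\delta\tau)$.

Summing the resulting $\hat Q$ over disjoint bands gives

$$\hat f(x)=\frac1n\sum_{i=1}^n\hat K_{-i}(x-X_i),\qquad\hat K_{-i}=\sum_B\hat w_{B,-i}K_B.\tag{2.4}$$

Here $\hat w_{B,-i}$ is the $U$-statistic for $w(r_B)$ computed without $X_i$, and the lowest frequencies receive weight one. Like (1.1), this is a kernel estimator whose kernel is estimated from the remaining observations.

The construction shows what the degree is needed for: a polynomial of degree $m$ which stays bounded on a range $M$ resolves signals of size about $M/m$. In Theorem 1.2 the smoothest class fixes the bandwidth $h=n^{-1/(2\beta+d)}$. The roughest class fixes the range $h^\alpha$, and the second smoothest fixes the required resolution $\rho_\gamma$. Their ratio is $h^\alpha/\rho_\gamma=n^{\kappa(\mathcal S)}$.

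## 3. A Univariate Example

Let $d=1$ and consider the integrated risk. Table 1 lists some thresholds from Theorems 1.2 and 1.4.

Table 1: Order of the smallest sufficient degree

| Aim | Degree |
|---|---|
| Minimax rate for one known $s$ | $1$ |
| Adaptation on $\{1,2\}$ | $n^{2/15}$ |
| Adaptation on $\{1,3/2,2\}$ | $n^{7/40}$ |
| Adaptation on $[1,2]$ | $n^{1/5}$ |
| Adaptation on $[1/2,2]$ | $n^{3/10}$ |
| Order of $R_n^*(f)$ at every bounded density | $n^{2/5}$ |

Suppose the risk is to be at most $(v+o(1))n^{-4/5}$ at each density of $\mathcal F_2$. By Theorem 1.3, the smallest maximal risk on $\mathcal F_1$ is then asymptotically

$$\Big(\frac{L}{3\pi v\,l_n}\Big)^2n^{-2/5},$$

as long as $m_n=o(n^{2/15})$. No fixed number of adjustments changes the exponent $2/5$, whereas the minimax exponent is $2/3$.

## 4. Lemmas and Proofs

The letters $c,C$ denote positive constants which do not depend on $n,m,h$ or $s$.

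By V. Markov's inequality (see Rivlin, 1990), the $k$th coefficient of a real polynomial of degree at most $m$, bounded by one on $[-1,1]$, is at most that of $T_m$ or $T_{m-1}$ in modulus. It is thus at most $m^k/k!$. By duality, every polynomial $p$ of degree at most $m$ with values in a Hilbert space satisfies

$$\|p^{(k)}(0)\|\le(m/M)^k\max_{|y|\le M}\|p(y)\|.\tag{4.1}$$

For odd $l$ put $\tau=M/l$ and

$$S(y)=S_{l,M}(y)=\frac{T_l(y/M)}{T_l'(0)\,y/M}.$$

This is an even polynomial of degree $l-1$ with $S(0)=1$. We have

$$|S(y)|\le\min\{1,\tau/|y|\}\quad(|y|\le M),\qquad |S(z)-1|\le\frac{|z|^2}{5\tau^2}\quad(z\in\mathbb C,\ |z|\le\tau).\tag{4.2}$$

The first bound follows from $|T_l(\sin u)|=|\sin lu|$. The second follows from the coefficient bound and $\sinh1-1<1/5$.

Our first lemma localizes (4.1) in the usual way, by multiplying with a rapidly decreasing polynomial.

**Lemma 4.1.** *Let $b$ be a Hilbert space valued polynomial of degree at most $m$, where $m\ge1$.*

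*(a) For $0<u\le M$ and every integer $k\ge1$,*

$$\|b'(0)\|\le\Big(\frac mM+\frac{2k}u\Big)\max_{|\theta|\le M}\Big[\|b(\theta)\|\min\{1,u/|\theta|\}^k\Big].$$

*(b) Suppose $\|b'(0)\|\ge c$ and $\|b(\theta)\|\le C\rho(1+|\theta|/\rho)^q$ for $|\theta|\le M$, where $\rho>0$ and $0<q<1$. Then $M/m\le C'\rho$, with $C'$ depending only on $c,C,q$.*

*Proof.* Let $l$ be the smallest odd integer with $l\ge M/u$, so that $l-1\le2M/u$. The polynomial $bS_{l,M}^k$ has derivative $b'(0)$ at zero. Now (4.1) and (4.2) give (a).

For (b), take $k=1$ and $u=M/m$. Since $(1+y/\rho)^q/y$ decreases in $y>0$, we get $cu/\rho\le3C(1+u/\rho)^q$. This bounds $u/\rho$. $\square$

Like Srihera and Stute, we study an estimator through its Hájek (1968) projection. The resulting variance bound is an information inequality. For the use of such inequalities in bias–variance trade-offs, see Low (1995) and Derumigny and Schmidt-Hieber (2023). Write $\Lambda f=f$ under (A1) and $\Lambda f=f(x_0)$ under (A2).

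**Lemma 4.2.** *Let $\hat f$ have degree $m\ge1$, and let $f_0$ be a bounded density with $R(\hat f,f_0)<\infty$. With expectations under $f_0$, put*

$$G(x)=\sum_{i=1}^n\big(\mathbb E[\hat f\mid X_i=x]-\mathbb E\hat f\big),\qquad Jg=\int G(x)g(x)\,dx.$$

*Then*

$$\int\|G(x)\|^2f_0(x)\,dx\le nR(\hat f,f_0).\tag{4.3}$$

*If $\int g=0$ and $|g|\le Cf_0$, the bias $b(\theta)$ of $\hat f$ at the density $f_0+\theta g$ is a polynomial in $\theta$ of degree at most $m$. It satisfies $b'(0)=Jg-\Lambda g$ and $\|b(\theta)\|^2\le R(\hat f,f_0+\theta g)$.*

*Proof.* The variables $\mathbb E[\hat f\mid X_i]-\mathbb E\hat f$ are projections of $\hat f-\mathbb E\hat f$ onto mutually orthogonal subspaces. The inequalities of Bessel and Cauchy–Schwarz give (4.3).

The expectation of $\hat f$ under $f_0+\theta g$ is

$$\sum_I\theta^{|I|}\int\hat f\,\prod_{i\in I}g(x_i)\prod_{i\notin I}f_0(x_i)\,dx_1\cdots dx_n,$$

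and all integrals converge absolutely. Write $g$ as a multiple of the difference of its normalized positive and negative parts. The integral indexed by $I$ is then a multiple of the expectation of a mixed difference of $\hat f$ in all the coordinates of $I$. If $|I|>m$, every term of (1.2) omits one of these coordinates, so the difference vanishes identically. The terms with $|I|=1$ add up to $\theta Jg$. The last assertion is Jensen's inequality. $\square$

Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^d$, with $\int\psi=0$ and $\psi(0)=1$. Suppose $f_0\ge a>0$ on the cube $x_0+[-\ell,\ell]^d$. For the integrated risk, $x_0$ may be any point. For $0<h\le\ell$ consider

$$g=\sum_ze_z\psi_z,\qquad\psi_z(x)=\psi\Big(\frac{x-x_0}h-z\Big),\qquad e_z=\pm1,\tag{4.4}$$

where $z\in\mathbb Z^d$ and $|z|_\infty\le\ell/(2h)$. The $\psi_z$ have disjoint supports within the cube. The derivatives of $g$ of any fixed order $k$ are bounded by $Ch^{-k}$. By interpolation, its Sobolev and Hölder seminorms of order $s$ are at most $Ch^{-s}$, uniformly for bounded $s$.

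**Lemma 4.3.** *There are $c_1,c_2>0$, depending only on $a,\ell,\psi$, with the following property. If $nh^dR(\hat f,f_0)\le c_1$, then $\|b'(0)\|\ge c_2$ for some choice of signs in (4.4).*

*Proof.* For all signs, $\|\Lambda g\|\ge2c_2$ with a suitable $c_2$. The average of $\|Jg\|^2$ over the signs equals

$$\sum_z\|J\psi_z\|^2\le\sum_z\Big(\int_{\operatorname{supp}\psi_z}\|G\|^2f_0\Big)\Big(\int\frac{\psi_z^2}{f_0}\Big)\le Ch^d\,nR(\hat f,f_0),$$

by (4.3). For small $c_1$ this is at most $c_2^2$. $\square$

*Proof of (1.3).* Take a smooth compactly supported density which is positive at $x_0$, and dilate it about $x_0$ by a large factor. This gives an $f_0$ which is bounded away from zero on $x_0+[-1,1]^d$. It also meets the conditions defining each $\mathcal F_s$, $s\in[\alpha,\beta]$, with $A/2$ and $L/2$ in place of $A$ and $L$. Hence, for some $c_0>0$,

$$f_0+\theta g\in\mathcal F_s\quad\text{whenever }|\theta|\le c_0h^s,\ h\le1,\ s\in[\alpha,\beta].\tag{4.5}$$

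The bound $R_s(\hat f)\ge c\rho_s^2$ is the classical minimax bound; see Tsybakov (2009, Chapter 2). Its constant is uniform in $s$. Indeed, it follows from Assouad's lemma for the densities (4.5) with $h=n^{-1/(2s+d)}$, or, under (A2), from the two point method with a single bump. In particular $R_s(\hat f)\ge c/n$.

Now let $h$ be the largest number in $(0,1]$ with $nh^dR(\hat f,f_0)\le c_1$. Then $R_s(\hat f)\ge c/(nh^d)$. Choose $g$ by Lemma 4.3, and apply Lemma 4.1(a) with

$$M=c_0h^\alpha,\qquad u=c_0h^s/e,\qquad k=\lceil\log n\rceil.$$

For $|\theta|\le eu$ we have $\|b(\theta)\|\le R_s(\hat f)^{1/2}$. For $eu<|\theta|\le M$, the expression to be maximized is at most $n^{1/2}e^{-k}\le n^{-1/2}\le CR_s(\hat f)^{1/2}$. Therefore

$$c_2\le C\Big(\frac m{h^\alpha}+\frac{\log n}{h^s}\Big)R_s(\hat f)^{1/2},$$

which proves (1.3).

If $mh^{s-\alpha}\le n^{-\varepsilon}$, take $k=\lceil1/\varepsilon\rceil$. By (4.1) on $[-M,M]$, the terms of $b$ of order above $k$ contribute at most $e\,n^{-1/2}$ on $|\theta|\le c_0h^s$. The remaining polynomial, of degree at most $k$, is thus bounded there by $CR_s(\hat f)^{1/2}$. Applying (4.1) to it gives $c_2\le Ckh^{-s}R_s(\hat f)^{1/2}$. $\square$

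For the upper bounds we must control $U$-statistics whose degree is a power of $n$. The next lemma shows that estimating the weight costs only a parametric error.

**Lemma 4.4.** *Assume (2.2), $\tau\ge\sigma$ and $r=\|\mu\|\le(1-\eta)M$, where $0<\eta<1$. Let $l\le n$ satisfy $1\le l\tau/M\le C_1$. Let $w$ be an even polynomial of degree less than $l$ with*

$$|1-w(y)|\le2\min\{1,\tau/|y|\}\quad\text{for }|y|\le M.$$

*Then $Q(z)=w(\|z\|)z$ satisfies*

$$(\operatorname{Var}\hat Q)^{1/2}\le|w(r)|\,\sigma+C(A/n)^{1/2},$$

*where $C$ depends only on $\eta$ and $C_1$.*

*Proof.* Put $V(z)=1-w(\|z\|)$ and $\nu=l/(\eta M)$, so that $1\le\nu\tau\le C_1/\eta$. Let $u$ be a unit vector. For $|y|\le\eta M$, the polynomials $V(\mu+yu)$ and $(\mu+yu)V(\mu+yu)$ are bounded by $2$ and $2\tau$. By (4.1) and the product rule, at the point $\mu$,

$$|\partial_u^kV|\le2\nu^k,\qquad r|\partial_u^kV|\le2\tau\nu^k+2k\nu^{k-1}\le4k\tau\nu^k\quad(k\ge1).$$

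The norm of a symmetric multilinear form on a Hilbert space equals its supremum over the diagonal of the unit sphere (Banach, 1938). So the same bounds hold for $\|D^kV(\mu)\|$.

For a real $j$-linear form $F$ with $j\ge1$, condition on all arguments but one and use (2.2). This gives

$$\mathbb E\,F[\xi_1,\dots,\xi_j]^2\le\|F\|^2A(n\sigma^2)^{j-1}.$$

We have $DQ[\xi_1]=w(r)\xi_1-\mu\,DV[\xi_1]$. The first term of (2.1) is therefore at most $\big(|w(r)|\sigma+4\tau\nu\sqrt{A/n}\big)^2$. For $k\ge2$,

$$D^kQ[\xi_1,\dots,\xi_k]=-\mu\,D^kV[\xi_1,\dots,\xi_k]-\sum_{i=1}^k\xi_i\,D^{k-1}V[(\xi_j)_{j\ne i}].$$

Its second moment is at most $(6k\tau\nu^k)^2A(n\sigma^2)^{k-1}$. The remaining terms of (2.1) thus add up to at most

$$\frac{36A(\tau\nu)^2}n\sum_{k\ge2}\frac{k^2(e\nu^2\sigma^2)^{k-1}}{k!}\le\frac{CA}n,$$

because $\nu\sigma\le\nu\tau\le C_1/\eta$. $\square$

**Lemma 4.5.** *Assume (2.2), $r\le M/2$, $\tau\ge\sigma$ and $3M/(\delta\tau)\le n$. For the weight of Section 2,*

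$$\mathbb E\|\hat Q-\mu\|^2\le(1+3\delta)\frac{r^2\tau^2}{r^2+\tau^2}+\frac{C_\delta A}n.$$

*The last term may be omitted if $\tau\ge M/\delta$.*

*Proof.* If $\tau\ge M/\delta$, then $\hat Q=0$ and $r\le\delta\tau$, which gives the claim.

Otherwise, $|T_l(iy)|\ge ly$ for $y>0$, since the nonzero coefficients of $T_l$ alternate in sign. Hence $|P(y)|\le\delta|y|/\tau$ on $[-M,M]$, and there

$$\Big|w(y)-\frac{y^2}{y^2+\tau^2}\Big|\le\frac{\delta\tau|y|}{y^2+\tau^2}.$$

So Lemma 4.4 applies with $\eta=1/2$ and $C_1=3/\delta$. It yields $\operatorname{Var}\hat Q\le(1+\delta)\tau^2w(r)^2+C_\delta A/n$. The squared bias is $r^2(1-w(r))^2$. Finally,

$$r^2(1-w(r))^2+\tau^2w(r)^2=\frac{r^2\tau^2}{r^2+\tau^2}+(r^2+\tau^2)\Big(w(r)-\frac{r^2}{r^2+\tau^2}\Big)^2\le(1+\delta^2)\frac{r^2\tau^2}{r^2+\tau^2},$$

and $(1+\delta)(1+\delta^2)\le1+3\delta$. $\square$

For estimation at a point we need a weight which is much flatter at zero.

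**Lemma 4.6.** *Let $H=\mathbb R$, $\mathbb EY_1^2\le n\sigma^2$, $|\mu|\le M/2$, $1\le m\le n$ and $k=\lceil\log_2n\rceil\ge1$. There is an estimator $\hat\mu$ of degree $m$, equal to zero if $\sigma>M$, with*

$$\big(\mathbb E(\hat\mu-\mu)^2\big)^{1/2}\le Ck^{3/2}\min\{|\mu|,\sigma+M/m\}+CM\sqrt{k/n}.$$

*Proof.* Let $l_0=\min\{m/(2k),M/(k\sigma)\}$. If $l_0<1$, then $M\le2k(\sigma+M/m)$ and we take $\hat\mu=0$.

Otherwise let $l$ be the largest odd integer not exceeding $l_0$. Then $\tau=M/l$ satisfies $k\sigma\le\tau\le6k(\sigma+M/m)$. Take $\hat\mu=\hat Q$ for

$$Q(y)=y\big(1-S_{l,M}(y)^2\big)^k,$$

whose degree is at most $2kl\le m$. By (4.2),

$$|Q(y)-y|\le|y|\min\{1,k\tau^2/y^2\}\le\min\{|y|,\sqrt k\,\tau\}\quad(|y|\le M).$$

This bounds the bias. With $\nu=4k/\tau$, (4.1) also gives $|Q^{(j)}(\mu)|\le2\sqrt k\,\tau\nu^j$ for $j\ge1$. Since $\nu\sigma\le4$, (2.1) shows $\operatorname{Var}\hat Q\le Ck\tau^2$. This suffices if $|\mu|>\tau/2$.

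Let $|\mu|\le\tau/2$. By (4.2), $|Q(z)|\le\tau2^{-k}$ on the complex disc $|z|\le\tau$. Cauchy's estimate gives $|Q^{(j)}(\mu)|\le\tau2^{-k}\nu^j$ for $j\le k$. The terms of (2.1) of order $j>k$ add up to at most

$$4k\tau^2\sum_{j>k}\frac{(16e)^j}{j!}\le Ck\tau^22^{-k}.$$

Hence $\operatorname{Var}\hat Q\le CkM^2/n$. $\square$

*Proof of (1.4).* Put $h_j=2^{-j}h$. Under (A1), give weight one to the band $|t|\le1/h$, at a cost of at most $C/(nh^d)$. For $j\ge1$, the band $1/h_{j-1}<|t|\le1/h_j$ has $r_j\le Lh_{j-1}^s$, and $\sigma_j^2$ is a constant multiple of $1/(nh_j^d)$. On this band use Lemma 4.5 with

$$\delta=1,\qquad M_j=2Lh_{j-1}^\alpha,\qquad\tau_j=\max\{\sigma_j,3M_j/m\}.$$

The estimator has degree $m$, and only $O(\log n)$ bands have $\tau_j<M_j$. By orthogonality of the bands,

$$R(\hat f,f)\le\frac C{nh^d}+C\sum_{j\ge1}\min\Big\{h_j^{2s},\frac1{nh_j^d}\Big\}+C\sum_{j\ge1}\min\Big\{h_j^{2s},\frac{h_j^{2\alpha}}{m^2}\Big\}+\frac{C\log n}n.$$

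The first sum and the last term are $O(\rho_s^2)$. The terms of the second sum decrease geometrically. This gives (1.4).

Under (A2), take a bounded compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. The difference $f_{n,h_j}(x_0)-f_{n,h_{j-1}}(x_0)$ is a sample mean of variables with second moment at most $C/h_j^d$. Its expectation satisfies $|\mu_j|\le C_2h_j^s$, and

$$f(x_0)=\mathbb Ef_{n,h}(x_0)+\sum_{j\ge1}\mu_j.$$

Estimate $\mu_j$ by Lemma 4.6 with $M_j=2C_2h_j^\alpha$ and $\sigma_j^2=C/(nh_j^d)$. Put $\hat f=f_{n,h}(x_0)+\sum_j\hat\mu_j$, which is a finite sum. Minkowski's inequality and the same geometric summations give (1.4) with the factor $\log^3n$. $\square$

*Proof of Theorem 1.2.* Put $h_*=n^{-1/(2\beta+d)}$, so that $n^{\kappa(\mathcal S)}=h_*^\alpha/\rho_\gamma$. For sufficiency use (1.4) with $h=h_*$. Bound the minimum by its second entry if $s\le\gamma$, and by its first entry if $s=\beta$.

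For necessity under (A1), first let $\mathcal S$ be finite. Then (1.3) at $s=\beta$ forces $h\ge ch_*$. As $\gamma<\beta$, we have $\rho_\gamma=o(h_*^\gamma/\log n)$. So (1.3) at $s=\gamma$ forces $h_*^\alpha/m_n\le C\rho_\gamma$ for large $n$.

Now let $\mathcal S=[\alpha,\beta]$. Take $f_0$ as in (4.5) and $h=ch_*$, with $c\le1$ so small that Lemma 4.3 applies. With $q=d/(2\alpha+d)<1$,

$$\rho_s/\rho_\beta=\big(h_*^{s-\beta}\big)^{d/(2s+d)}\le\big(h^{s-\beta}\big)^q.$$

Use (4.5) with $s=\beta$ if $|\theta|\le c_0h^\beta$, and otherwise with the $s$ for which $|\theta|=c_0h^s$. Adaptivity gives

$$\|b(\theta)\|\le C\rho_\beta(1+|\theta|/\rho_\beta)^q\quad\text{for }|\theta|\le c_0h^\alpha.$$

By Lemma 4.1(b), $h_*^\alpha/m_n\le C\rho_\beta$.

Under (A2), the argument for finite $\mathcal S$ applies with powers of $\log n$ in place of constants. For the interval, use that argument with $\gamma$ replaced by $s=\beta-D\log\log n/\log n$, where $D$ is a large constant. Then $h_*^s/\rho_s$ exceeds any prescribed power of $\log n$, while $\rho_s/\rho_\beta$ is still bounded by a power of $\log n$. $\square$

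*Proof of Theorem 1.3.* Fix $\eta\in(0,1/2)$ and write $l=l_n$. For the lower bound we may assume that $R_\alpha=R_\alpha(\hat f_n)$ is finite.

By smoothing the uniform density on a large cube, choose a smooth $f_0\in\mathcal F_\beta$ with compact support $E$ such that

$$f_0\le A/2,\qquad|f_0|_\alpha\le\eta L,\qquad|E|^{1/2}\|f_0\|\le1+\eta.$$

Let $g$ be real, with $\int g=0$ and $|g|\le2f_0$. Then $f_0+\theta g\in\mathcal F_\alpha$ for $|\theta|\le\min\{1/2,(1-\eta)L/|g|_\alpha\}$. The odd part of $b$ has degree at most $l$. Applying (4.1) to it gives

$$\|Jg-g\|^2\le l^2R_\alpha\Big(4+\frac{|g|_\alpha^2}{(1-\eta)^2L^2}\Big).$$

Let $\varphi_0$ be the characteristic function of $f_0$. Use the last bound for the real and imaginary parts of $g_t(x)=f_0(x)(e^{it\cdot x}-\varphi_0(t))$. As $|t|\to\infty$, we have $|g_t|_\alpha\sim|t|^\alpha\|f_0\|$. So there is a $t_0$, independent of $n$, such that for $|t|\ge t_0$ we have $|\varphi_0(t)|^2\le\eta$ and

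$$|E|^{1/2}\|Jg_t-g_t\|\le(|t|/U)^\alpha,\qquad\text{where } U^{-\alpha}=\frac{(1+\eta)^2\,l\sqrt{R_\alpha}}{(1-\eta)L}.$$

Put $\zeta(t)=\int_E(Jg_t)(y)e^{-it\cdot y}dy$. Since $\int_Eg_t(y)e^{-it\cdot y}dy=1-|\varphi_0(t)|^2$, it follows that

$$|\zeta(t)|\ge\big(1-\eta-(|t|/U)^\alpha\big)_+\quad\text{for }|t|\ge t_0.$$

Write $G(x,y)$ for the value of $G(x)$ at $y$. Because $Jf_0=0$, the function $\zeta$ is the Fourier transform of

$$p(u)=\int G(x,x-u)1_E(x-u)f_0(x)\,dx.$$

By Jensen's inequality and (4.3), $\|p\|^2\le nR(\hat f_n,f_0)$. Plancherel's formula and (1.6) now give

$$c_\alpha(1-\eta)^{2+d/\alpha}U^d-Ct_0^d\le(v+o(1))\,n^{d/(2\beta+d)}.$$

Solve for $R_\alpha$, then let $n\to\infty$ and $\eta\to0$. This proves the lower bound.

For the upper bound we modify the filter of Pinsker (1980). Put $\lambda(t)=1$ for $|t|\le\eta W$, and $\lambda(t)=(1-(|t|/W)^\alpha)_+$ otherwise. Choose $W$ so that $(2\pi)^{-d}\int\lambda^2=nv\rho_\beta^2$. Let $\tilde f$ be the kernel estimator whose kernel has Fourier transform $\lambda$. Its variance is at most $v\rho_\beta^2$.

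Let $Y_i$ be the translate by $X_i$ of the function with Fourier transform $(1-\lambda(t))1\{|t|\le n^{1/(2\alpha+d)}\}$. Then (2.2) holds with $\sigma=C\rho_\alpha$. Put

$$M=\frac{LW^{-\alpha}}{1-\eta},\qquad\tau=\frac Ml,\qquad Q(z)=\big(1-S_{l,M}(\|z\|)\big)z,\qquad\hat f_n=\tilde f+\hat Q.$$

This estimator has degree $l$. The assumption on $m_n$ gives $\rho_\alpha=o(\tau)$.

On $\mathcal F_\alpha$ we have $r\le LW^{-\alpha}=(1-\eta)M$. For large $n$ the bias therefore has norm at most $r|S(r)|+L\rho_\alpha\le\tau+L\rho_\alpha$. By Lemma 4.4 the variance is $O(\rho_\alpha^2)$. Hence $R_\alpha(\hat f_n)\le(1+o(1))\tau^2$. The ratio $\tau^2/\Gamma_n$ does not depend on $n$ and tends to one as $\eta\to0$.

For a fixed $f\in\mathcal F_\beta$, the part of $f$ with frequencies above $\eta W$ has norm $o(\rho_\beta)$. So both $r$ and the bias are $o(\rho_\beta)$. By (4.2) and Lemma 4.4,

$$(\operatorname{Var}\hat Q)^{1/2}\le r^2\sigma/\tau^2+Cn^{-1/2}=o(\rho_\beta).$$

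This proves (1.6). $\square$

*Proof of Theorem 1.4.* We begin with the upper bounds. Let $\chi$ be the characteristic function of $K$, and fix $\delta\in(0,1/4)$. Partition the shell $1\le|t|<2$ into finitely many bands $B'\cup(-B')$ of positive measure, with each $B'$ of small diameter. Take all their dilates by powers of two. The function $\chi$ is even, uniformly continuous and vanishes at infinity. Hence the partition can be made so fine that $\chi(h\,\cdot)$ oscillates by at most $\delta^2$ on every band, for every $h>0$.

Given $h$ and a band $B$, let $p=\inf_{t\in B}\chi(ht)$. Put $\lambda_B=0$ if $p\le\delta$, $\lambda_B=1$ if $p\ge1-\delta$, and $\lambda_B=p$ otherwise. Then, on $B$,

$$(1-2\delta)\lambda_B\le|\chi(ht)|,\qquad(1-2\delta)(1-\lambda_B)\le1-\chi(ht).$$

Recall that

$$\mathbb E\|f_{n,h}-f\|^2=(2\pi)^{-d}\int\Big[(1-\chi(ht))^2|\varphi(t)|^2+\frac{\chi(ht)^2(1-|\varphi(t)|^2)}n\Big]dt.\tag{4.6}$$

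Moreover $\|f\|^2\le\|f\|_\infty$, and $r^2\sigma^2/(r^2+\sigma^2)$ is the minimum of $(1-\lambda)^2r^2+\lambda^2\sigma^2$ over $\lambda$. Consequently

$$\sum_B\frac{r_B^2\sigma_B^2}{r_B^2+\sigma_B^2}\le(1-2\delta)^{-2}\Big(R_n^*(f)+\frac{\|f\|_\infty}n\Big).$$

Fix $M>0$, and give weight one to the bands with $\sigma_B<3M/(\delta m)$. Their $\sigma_B^2$ form finitely many geometric series, with total at most $C_\delta M^2/m^2$. On the other bands use Lemma 4.5 with $\tau=\sigma_B$. At most $C_\delta\log n$ of these have $\sigma_B<M/\delta$. The estimator has degree $m$, and for small $\delta=\delta(\varepsilon)$,

$$R(\hat f,f)\le(1+\varepsilon)R_n^*(f)+C_{\varepsilon,K}\Big(\frac{M^2}{m^2}+\frac{\|f\|_\infty\log n}n\Big),\tag{4.7}$$

provided that $r_B\le M/2$ whenever $\sigma_B\ge3M/(\delta m)$. The choice $M=2\sqrt A$ proves (1.7).

For (ii), take $M=1$ and $m=\min\{m_n,\lfloor n^{9/20}\rfloor\}$. The bands in the proviso have measure at least $n^{1/10}$, so they recede to infinity, uniformly in $\delta$. For each bounded $f$, (4.7) therefore holds for all large $n$.

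Next, $1-\chi(t)\ge c\min\{|t|^2,1\}$, and $|\varphi|\ge1/2$ near zero. So (4.6) is at least

$$c_f\min\{h^4,1\}+\frac{\|K\|^2}{nh^d}-\frac{\|f\|^2}n.$$

This gives $\liminf n^{4/(d+4)}R_n^*(f)>0$. Since $9/20>2/(d+4)$, (1.8) is finite when $\liminf m_n/n^{2/(d+4)}>0$. If that lower limit is infinite, let $\varepsilon_n\to0$ so slowly that $C_{\varepsilon_n,K}(m^{-2}+n^{-1}\log n)=o(n^{-4/(d+4)})$. Then (1.8) is at most one.

We turn to the lower bounds. Let $f_0$ be a smooth compactly supported density, and fix a cube on which it is bounded away from zero. Let $M>0$ be so small that all $f_0+\theta g$, with $g$ as in (4.4) and $|\theta|\le M$, are densities. Suppose that $\hat f$ has degree $m$ and that $R(\hat f,f)\le C_0R_n^*(f)+\Delta^2$ at all these densities. We claim that

$$\rho^2:=n^{-4/(d+4)}+\Delta^2\ge c/m^2,\tag{4.8}$$

where $c$ does not depend on $n$, $m$ or $\Delta$.

Indeed, $R(\hat f,f_0)\le C\rho^2$. So Lemma 4.3 applies with $h=c_3(n\rho^2)^{-1/d}$ for a small $c_3\le1$, and then $h^2\le\rho$. We have $1-\chi(t)\le C|t|^2$ and $|g|_2\le Ch^{-2}$. Using the bandwidth $uh$ in (4.6) gives

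$$R_n^*(f_0+\theta g)\le C\big[\rho^2u^{-d}+u^4(\rho+|\theta|)^2\big]\quad\text{for all }u>0.$$

The choice $u=(1+|\theta|/\rho)^{-2/(d+4)}$ yields

$$\|b(\theta)\|\le C\rho(1+|\theta|/\rho)^{d/(d+4)}\quad\text{for }|\theta|\le M.$$

Lemma 4.1(b) now gives (4.8). Taking $f_0\le A/2$ and $M$ small completes (i).

For (ii), consider the sets

$$\mathcal E_N=\{f\in\mathcal D:\ R(\hat f_n,f)\le NR_n^*(f)\text{ for all }n\ge N\}.$$

The risk is lower semicontinuous on $\mathcal D$ by Fatou's lemma. The function $R_n^*$ is an infimum of continuous functions and hence upper semicontinuous. So $\mathcal E_N$ is closed.

Smooth compactly supported densities are dense in $\mathcal D$. If $\mathcal E_N$ has an interior point, it therefore contains a family $f_0+\theta g$, $|\theta|\le M$, as above. Then (4.8) with $\Delta=0$ gives $m_n\ge cn^{2/(d+4)}$ for all $n\ge N$.

If $\liminf m_n/n^{2/(d+4)}=0$, every $\mathcal E_N$ is thus nowhere dense. Outside their union (1.8) is infinite, and by Baire's theorem such densities exist. $\square$

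## 5. Conclusions

Under quadratic loss, a kernel estimated by $U$-statistics can take the place of a data-driven bandwidth, but only if the degree grows like a power of the sample size. We have found this power for Sobolev and Hölder balls of bounded densities and for the comparison with the best bandwidth. For the integrated risk it is attained by the kernel adjusted estimator (2.4). The power is always below $1/2$, so each term needs only a vanishing fraction of the sample. If a method built on a statistic of fixed degree, such as (1.1), adapts to the smoothness of $f$, it must owe this to the data-driven choice of its parameters.
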